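# On the Sample Complexity of Reinforcement Learning with a Generative Model When States Are Not Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function $Q^*$ of a discounted Markov decision process (MDP) with $N$ state-action pairs and horizon $\beta=1/(1-\gamma)$. The classical lower bound of order $N\beta^3/\varepsilon^2$ rests on self-loops, which repeat one estimation error about $\beta$ times. We ask how far this rate can be improved when, under every policy, the probability of being back in a state at any given later time is at most $\rho$. We prove that, with $A$ actions, model-based Q-value iteration then needs only $O\big(N[\beta^3\log A+\beta^2(1+\rho\beta)\log(N/\delta)]/\varepsilon^2\big)$ samples. In particular, the cost of evaluating a fixed policy is quadratic in $\beta$ once $\rho\le1/\beta$. Our main result is that this saving is impossible for $Q^*$. Even when no policy is likely to repeat a single state in $\beta^2$ steps, every adaptive algorithm needs $N\beta^{3-o(1)}/\varepsilon^2$ samples with two actions, and $N\beta^3/(\varepsilon^2\,\mathrm{polylog}\,\beta)$ samples with $\beta^{\Omega(1)}$ actions. The hard MDPs hide their value by secret sharing, and their dynamics implement an interactive proof of the secret.

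## 1. Introduction

Model-based Q-value iteration (QVI) (Kearns & Singh, 1999) samples every state-action pair equally often and solves the empirical MDP. Azar et al. (2012; 2013) showed that $O(N\beta^3\log(N/\delta)/\varepsilon^2)$ samples suffice for it to estimate $Q^*$ within $\varepsilon$ with probability $1-\delta$. They also introduced the instances that make $\beta^3$ necessary. The upper bound has since been extended to policy learning and to the full range of $\varepsilon$ (Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2020), and Zurek & Chen (2026) obtained the sharp logarithmic factor for nonadaptive sampling. Later lower bounds (Feng et al., 2019; Pananjady & Wainwright, 2019; Zurek & Chen, 2026) build on the original instance, in which a state loops to itself with probability $1-\Theta(1/\beta)$. Azar et al. attribute the extra factor of $\beta$ to the propagation of errors through this loop. In a large MDP, however, a trajectory may never see the same state twice within the horizon, and these instances do not determine the complexity there.

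This paper treats MDPs whose return probabilities are at most $\rho$. Replacing each looping state by $1/\rho$ copies gives a lower bound of order only $\rho N\beta^3/\varepsilon^2$. The instance-dependent variance of Khamaru et al. (2021) is likewise only $O(\beta^2+\rho\beta^3)$ (Remark 2). We show that this reduced rate is correct for a fixed policy, and that for bounded $A$ it is the correct coefficient of $\log(N/\delta)$. For $Q^*$, however, we prove that small return probabilities save at most a subpolynomial factor in $1/\rho$, and at most a polylogarithmic one when there are polynomially many actions. We know of no earlier lower bound beyond $N\beta^2/\varepsilon^2$, up to logarithms, for adaptive estimation of $Q^*$ when $\rho\le 1/\beta$.

The obstacle to such a bound is subsampling. When no state is revisited, a difference in value must be accumulated over many states. In the natural constructions, an adaptive algorithm measures a few of these states precisely and extrapolates, even if learning a good policy would require measuring them all. We therefore need an advantage that is spread over many states, that an optimal policy can collect, and that cannot be detected from a small fraction of those states.

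We encode one bit by repeated packed secret sharing (Shamir, 1979; Franklin & Yung, 1992). Successive levels are wired by expanders, a device from coding theory and secure computation (Alon et al., 1995; Damgård et al., 2008), so that the fraction of shares that must be read does not decay with depth. The agent then plays the prover in a protocol of sum-check type (Lund et al., 1992; Rothblum et al., 2013), and the transition kernel plays the verifier. The view of control as a game against a random verifier goes back to Papadimitriou (1985). These tools are classical. Our contribution is to combine them into a nearly tight sample-complexity lower bound.

Section 2 fixes notation and recalls QVI. Section 3 states the results, Section 4 proves them, and Section 5 describes what remains open.

## 2. Background

An MDP has states $\mathcal X$, actions $\mathcal A$, pairs $\mathcal Z=\mathcal X\times\mathcal A$, a transition kernel $P$, a reward $r$ and a discount factor $\gamma\in(0,1)$. We write $\beta=1/(1-\gamma)$, $Z_t=(X_t,A_t)$, $(PV)(z)=\sum_yP(y|z)V(y)$, and $\|\cdot\|$ for the supremum norm.

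**Assumption 1.** *There are at most $S$ states and exactly $A$ actions, and $N=SA$. The reward is known and takes values in $[0,1]$.*

For a policy $\pi$ and $f:\mathcal Z\to\mathbb R$, let
$$G^\pi f(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^tf(Z_t).$$
Then $V^*=\max_\pi G^\pi r$ and $Q^*=r+\gamma PV^*$. The maximum is attained by a stationary deterministic policy.

**Definition 1** (Return probability). *For $\rho\in(0,1]$, the class $\mathbb M(S,A,\rho)$ consists of the MDPs satisfying Assumption 1 in which*
$$\mathbb P^\pi(X_t=x\mid X_0=x)\le\rho$$
*for every state $x$, every $t\ge1$ and every policy $\pi$, possibly randomized and history dependent.*

**Remark 1.** In such an MDP, the first $t$ states of a trajectory are distinct with probability at least $1-\rho t^2/2$. A nonempty class has $\rho\ge1/S$. Indeed, in a recurrent class of a stationary policy some state has stationary mass at least $1/S$, and its return probabilities average to that mass.

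### 2.1. Model-based Q-value Iteration (QVI)

A call to the generative model at $z$ returns an independent draw from $P(\cdot|z)$. QVI makes $n$ calls at each pair and forms the empirical kernel $\widehat P$. Starting from $Q_0=0$, it iterates $Q_{k+1}=r+\gamma\widehat P(\max_aQ_k)$. If $\widehat Q^*$ and $\widehat V^*$ are the optimal values of the empirical MDP, contraction gives $\|Q_k-\widehat Q^*\|\le\gamma^k\beta$.

## 3. Main Results

The first result describes what QVI gains from small return probabilities.

**Theorem 1** (PAC bound for QVI). *There is a universal constant $c_1$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $k\ge\log(2\beta/\varepsilon)/\log(1/\gamma)$ and*
$$n\ \ge\ \frac{c_1}{\varepsilon^2}\Big[\beta^3\log A+\beta^2(1+\rho\beta)\log\frac{2N}{\delta}\Big].\tag{1}$$
*Then, on every MDP in $\mathbb M(S,A,\rho)$, QVI uses at most $nN$ samples and satisfies $\|Q_k-Q^*\|\le\varepsilon$ with probability at least $1-\delta$.*

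For $\rho=1$ this is the rate of Azar et al. A fixed policy $\pi$ defines a one-action MDP on $\mathcal Z$ with return probabilities at most $\rho$, so the first term is absent when estimating $Q^\pi$.

The lower bounds allow arbitrary adaptive sampling.

**Definition 2** ($(\varepsilon,\delta,T)$-correct algorithm). *An algorithm may choose each call using all earlier outcomes and its own randomness. It is $(\varepsilon,\delta,T)$-correct on a class if, on every member, it makes at most $T$ calls and returns $Q$ with $\|Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2** (Cubic lower bound without revisits). *There are universal constants $C,\rho_0>0$ with the following property. Let $A\ge2$, $\rho\le\rho_0$, $L=\log(1/\rho)$ and*
$$\Lambda=\Big(L\,\exp\min\Big\{\sqrt L,\ \frac{L}{\log A}\Big\}\Big)^{C}.$$
*If $\beta\ge\Lambda$, $S\ge\Lambda/\rho$, $\varepsilon\in(0,1)$ and $\delta\le1/4$, then every $(\varepsilon,\delta,T)$-correct algorithm on $\mathbb M(S,A,\rho)$ has*
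$$T\ \ge\ \frac{N\beta^3}{\Lambda\,\varepsilon^2}.$$
*This remains true if the algorithm is given the support of every transition distribution.*

Since $\Lambda=\rho^{-o(1)}$, the condition on $S$ nearly matches the necessary condition $S\ge1/\rho$. Our last, more elementary, result accounts for the second term of (1).

**Theorem 3** (Lower bound for the confidence term). *There is a universal constant $c_2>0$ with the following property. If $A\ge1$, $\beta\ge18$, $S\ge64/\rho^2$, $\varepsilon\in(0,1)$ and $\delta\le1/4$, then every $(\varepsilon,\delta,T)$-correct algorithm on $\mathbb M(S,A,\rho)$ has*
$$T\ \ge\ c_2\,\frac{S\beta^2(1+\rho\beta)}{\varepsilon^2}\log\frac S\delta .$$

In these ranges, Theorem 1 is therefore tight up to a constant for $A=1$ and up to $O(\Lambda)$ for $A=2$. Substituting $\rho=\beta^{-5}$ gives the following.

**Corollary 1.** *Let $\beta$ be sufficiently large, $\rho=\beta^{-5}$, $S\ge\beta^6$ and $\varepsilon\in(0,1)$. In every MDP of $\mathbb M(S,A,\rho)$ and under every policy, the first $\lfloor\beta^2\rfloor$ states are distinct with probability at least $1-1/\beta$. The least $T$ admitting an $(\varepsilon,1/4,T)$-correct algorithm obeys these bounds on $T\varepsilon^2/N$:*

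| Actions | Lower bound | Upper bound |
|---|---|---|
| $A=1$ | $\Omega(\beta^2\log N)$ | $O(\beta^2\log N)$ |
| $A=2$ | $\beta^3e^{-O(\sqrt{\log\beta})}$ | $O(\beta^3+\beta^2\log N)$ |
| $A\ge\beta^a$, fixed $a>0$ | $\Omega_a(\beta^3/\log^C\beta)$ | $O(\beta^3\log A+\beta^2\log N)$ |

## 4. Analysis

The three theorems are proved in order. The proof of Theorem 2, in Subsection 4.2, can be read on its own.

### 4.1. Proof of Theorem 1

Policies denoted by $\pi$ in this subsection are stationary and deterministic. For $z=(x,a)$, define
$$\Delta(z)=V^*(x)-Q^*(z)\ge0,\qquad v(z)=\gamma^2\,\mathrm{Var}_{Y\sim P(\cdot|z)}V^*(Y),$$
$$\xi=\gamma(\widehat P-P)V^*,\qquad\zeta=\gamma(\widehat P-P)(\widehat V^*-V^*).$$
The proof has three steps. **(i)** We bound the variance accumulated by an arbitrary policy. **(ii)** We bound $G^\pi\xi$ for all policies at once, retaining the cancellation between different pairs. **(iii)** We absorb the remainder $\zeta$. Throughout, (1) holds with $c_1$ sufficiently large.

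The first lemma is a version of the total-variance bound of Azar et al.

**Lemma 1.** *For every $\pi$, we have $G^\pi v\le2\beta^2+2\beta\,G^\pi\Delta$.*

*Proof.* Since $\gamma PV^*(z)=V^*(x)-r(z)-\Delta(z)$ and $0\le V^*\le\beta$,
$$v(z)=\gamma^2P[(V^*)^2](z)-(\gamma PV^*(z))^2\le\gamma P[(V^*)^2](z)-V^*(x)^2+2\beta(1+\Delta(z)).$$
Under $G^\pi$, the first two terms on the right telescope to $-(V^*)^2\le0$. □

**Remark 2.** For an optimal policy, let $U(z_0,z)$ be the expected discounted number of visits to $z$ from $z_0$. The variance functional of Khamaru et al. (2021) is $\sum_zU(z_0,z)^2v(z)$. On our class $U\le1+\rho\beta$, so Lemma 1 bounds the functional by $3\beta^2(1+\rho\beta)$.

The next lemma compares every policy with the uniformly random one, as in Kearns et al. (1999), inside an exponential moment.

**Lemma 2.** *With probability at least $1-\delta/3$, every $\pi$ satisfies $|G^\pi\xi|\le\varepsilon/8+G^\pi\Delta$ at every state.*

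*Proof.* Put $\tau=\lfloor\min\{\beta,1/\rho\}\rfloor$ and $\lambda=n\varepsilon/(96\beta^2)$. The variables $\xi(z)$ are independent. Each is an average of $n$ independent centered variables bounded by $\beta$, with variance $v(z)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{s\xi(z)}\le e^{s^2v(z)/n}\qquad\text{for }|s|\le n/\beta.$$
For a path $\omega=(z_0,\dots,z_{\tau-1})$, set $\chi_\omega(z)=\sum_{t<\tau}\gamma^t\mathbf 1\{z_t=z\}$ and
$$F_\pm(\omega)=\sum_z\Big[\pm\lambda\chi_\omega(z)\xi(z)-\frac{\lambda^2}{n}\chi_\omega(z)^2v(z)\Big].$$
We have $\lambda\chi_\omega\le\lambda\tau\le n/\beta$. Hence, for each fixed $\omega$, the expectation of $e^{F_\pm(\omega)}$ over the samples is at most one.

Let $\mathbb E^{\rm unif}_x$ average over paths of the true MDP from $x$ under uniformly random actions, with the samples held fixed. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
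$$\mathbb E^{\rm unif}_xe^{F_\pm}\le6N/\delta\qquad\text{for all $x$ and both signs.}$$
We work on this event. A path is at most $A^\tau$ times as likely under $\pi$ as under uniform actions, so Jensen's inequality gives
$$\mathbb E^\pi_xF_\pm\le\tau\log A+\log(6N/\delta).$$
Moreover,
$$\chi_\omega(z)^2\le\sum_{t<\tau}\gamma^t\mathbf 1\{z_t=z\}\Big(1+2\sum_{t<t'<\tau}\mathbf 1\{z_{t'}=z_t\}\Big).$$
Definition 1 therefore yields $\mathbb E_x^\pi\chi_\omega(z)^2\le(1+2\rho\tau)\mathbb E_x^\pi\chi_\omega(z)\le3\,\mathbb E_x^\pi\chi_\omega(z)$. Consequently, for every $x$,
$$\mathbb E^\pi_x\sum_{t<\tau}\gamma^t\Big(\pm\xi-\frac{3\lambda}nv\Big)(Z_t)\le\frac{\tau\log A+\log(6N/\delta)}\lambda .$$
Sum this over consecutive blocks of $\tau$ steps, using $1/(1-\gamma^\tau)\le2\beta/\tau$:
$$|G^\pi\xi|\le\frac{\varepsilon}{32\beta^2}G^\pi v+\frac{192\beta^2}{n\varepsilon}\Big(\beta\log A+\frac\beta\tau\log\frac{6N}\delta\Big).$$
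By Lemma 1, the first term is at most $\varepsilon/16+G^\pi\Delta$. Since $\beta/\tau\le2(1+\rho\beta)$, the second is at most $\varepsilon/16$ by (1). □

For the remainder we use the leave-one-out method of Agarwal et al. (2020).

**Lemma 3.** *With probability at least $1-2\delta/3$,*
$$\|\xi\|\le\frac\varepsilon{16}\qquad\text{and}\qquad\beta\|\zeta\|\le\frac12\|\widehat V^*-V^*\|+\frac\varepsilon{16}.$$

*Proof.* The first bound fails with probability at most $\delta/3$, by Hoeffding's inequality and (1). When it holds, the identity
$$\widehat Q^*-Q^*=\xi+\gamma\widehat P(\widehat V^*-V^*)\tag{2}$$
gives $\|\widehat Q^*-Q^*\|\le\beta\|\xi\|\le\beta\varepsilon$.

For $z\in\mathcal Z$ and $u\in\mathbb R$, replace the $z$-coordinate of the empirical Bellman operator by the constant $u$. Let $Q_{z,u}$ be the resulting fixed point and $V_{z,u}=\max_aQ_{z,u}$. This vector does not depend on the samples at $z$, and it equals $\widehat V^*$ when $u=\widehat Q^*(z)$. It is $1$-Lipschitz in $u$, because
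$$\|Q_{z,u}-Q_{z,u'}\|\le\max\{|u-u'|,\ \gamma\|Q_{z,u}-Q_{z,u'}\|\}.$$

Put $\varepsilon'=\varepsilon/(48\beta)$ and take an $\varepsilon'$-net of $[Q^*(z)-\beta\varepsilon,\,Q^*(z)+\beta\varepsilon]$ with at most $49\beta^2$ points. Apply Hoeffding's inequality conditionally on the samples away from $z$. The bound
$$|(\widehat P-P)(V_{z,u}-V^*)(z)|\le\|V_{z,u}-V^*\|/(2\beta)$$
then holds for all $z$ and all net points, except with probability $98N\beta^2e^{-n/(8\beta^2)}$. By Remark 1, $\log\beta\le\log N+\beta/N\le\log N+\rho\beta$, so (1) makes this probability at most $\delta/3$.

The net point nearest to $\widehat Q^*(z)$ gives $|\zeta(z)|\le(\|\widehat V^*-V^*\|+\varepsilon')/(2\beta)+2\varepsilon'$, which implies the second bound. □

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. Let $\widetilde V$ be the optimal value for the kernel $P$ and reward $r+\xi$. Since $G^\pi r=V^*-G^\pi\Delta$,
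$$\widetilde V-V^*=\max_\pi G^\pi(\xi-\Delta).$$
Lemma 2 bounds this above by $\varepsilon/8$. Applied to an optimal policy, for which $G^\pi\Delta=0$, it bounds this below by $-\varepsilon/8$.

Next, $\widehat Q^*=r+\xi+\zeta+\gamma P\widehat V^*$. Thus $\widehat V^*$ is the optimal value for the kernel $P$ and reward $r+\xi+\zeta$, and $\|\widehat V^*-\widetilde V\|\le\beta\|\zeta\|$. Lemma 3 now gives $\|\widehat V^*-V^*\|\le3\varepsilon/8$, and (2) gives $\|\widehat Q^*-Q^*\|\le\varepsilon/2$. Finally, $\|Q_k-\widehat Q^*\|\le\gamma^k\beta\le\varepsilon/2$. □

### 4.2. Proof of the Main Lower Bound

The proof again has three steps. **(i)** We encode a bit in labels so that a small fraction of them reveals nothing. **(ii)** We build an MDP with small return probabilities whose optimal value reveals the bit. **(iii)** We simulate any sampling algorithm by a procedure that reads few labels.

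**Parameters.** Let $\ell=\min\{L,\max\{\sqrt L,\log A\}\}$, and let $m$ be the largest power of two not exceeding $\ell/(32\log\ell)$. For $\rho_0$ small enough, $m\ge4$ and $m\log m=\Theta(\ell)$. Set
$$d=8m,\qquad b=md,\qquad q=2b,\qquad h=\lceil L/\log m\rceil,$$
$$W=m^h,\qquad\alpha=(em)^{-2},\qquad\eta=(1-2/m)^h.$$
Then $1/\rho\le W\le m/\rho$. Since $q=16m^2\le\ell^2$, we also have $q^{2d}\le e^\ell$.

Write $\Lambda_0=L\exp\min\{\sqrt L,L/\log A\}$, so that $\Lambda=\Lambda_0^C$. The numbers $m,d,b,q,h,1/\alpha$ are at most $L^{O(1)}$, and
$$1/\eta\le e^{4h/m}\le e^{O(L/\ell)}\le\Lambda_0^{O(1)}.\tag{3}$$
All implicit constants are universal.

**The encoding.** For $0\le j\le h$, level $j$ has a set $B_j$ of $m^j$ *blocks*. Its *slots* are the elements of $B_j\times[d]$. For $j<h$, its *shares* are the elements of $B_j\times[b]$. There are as many shares at level $j$ as slots at level $j+1$, and we connect them by a bijection
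$$\psi_j:B_j\times[b]\to B_{j+1}\times[d].$$
For $R\subseteq B_{j+1}$, let $\Phi_j(R)$ be the set of blocks of $B_j$ that send more than $d$ shares into $R\times[d]$.

**Lemma 4.** *For each $j<h$, one can choose $\psi_j$ so that $|R|\le\alpha m^{j+1}$ implies $|\Phi_j(R)|\le\alpha m^j$.*

*Proof.* Let $k_0=\lfloor\alpha m^j\rfloor+1$ and $k_1=\lfloor\alpha m^{j+1}\rfloor$. If $k_1=0$, there is nothing to prove. Otherwise choose $\psi_j$ uniformly at random.

If the conclusion fails, some $k_0$ blocks of $B_j$ have $dk_0$ shares that are all sent into some $k_1$ blocks of $B_{j+1}$. For a fixed choice of these blocks and shares, this has probability at most $\alpha^{dk_0}$. The numbers of choices satisfy
$$\binom{m^j}{k_0}\le\Big(\frac e\alpha\Big)^{k_0},\qquad\binom{m^{j+1}}{k_1}\le\Big(\frac e\alpha\Big)^{\alpha m^{j+1}}\le\Big(\frac e\alpha\Big)^{mk_0},\qquad\binom{bk_0}{dk_0}\le(em)^{dk_0}.$$
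The middle bound uses that $y\mapsto(eM/y)^y$ increases on $(0,M]$. Since $e/\alpha\le(em)^3$ and $em\alpha=(em)^{-1}$, the failure probability is at most $(em)^{(3m+3-d)k_0}<1$. □

Fix such bijections. Let $\mathbb F$ be the field with $q$ elements, and fix distinct points $\sigma_1,\dots,\sigma_d,\sigma'_1,\dots,\sigma'_b\in\mathbb F$. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $2d$.

For a *secret* $s\in\{0,1\}$, we draw a labelling $w$ of all slots by elements of $\mathbb F$. Every slot of level $0$ receives the label $s$. For $j=0,\dots,h-1$, and independently for each $u\in B_j$, draw $f_u$ uniformly from
$$\{f\in\mathcal P:\ f(\sigma_i)=w(u,i)\text{ for all }i\in[d]\},$$
and set $w(\psi_j(u,i'))=f_u(\sigma'_{i'})$ for all $i'\in[b]$. We call the resulting law $\mathcal D_s$, and the labels of level $h$ the *leaf labels*.

**Lemma 5** (Privacy). *If a randomized procedure adaptively reads at most $\alpha W$ leaf labels, its output has the same law under $\mathcal D_0$ and $\mathcal D_1$.*

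*Proof.* First fix a set of at most $\alpha W$ leaf slots. Let $R_h$ be the set of their blocks, and define $R_j=\Phi_j(R_{j+1})$ for $j<h$. By Lemma 4, $|R_j|\le\alpha m^j$ for all $j$. In particular, $R_0=\emptyset$.

We show by induction on $j$ that the joint law of the labels in $R_j\times[d]$ does not depend on $s$. This is trivial for $j=0$. Given all labels of level $j$, the polynomials $f_u$, $u\in B_j$, are independent.

A block $u\notin R_j$ supplies at most $d$ of the labels in $R_{j+1}\times[d]$. The values of a uniform element of $\mathcal P$ at any $2d$ distinct points are independent and uniform. These supplied labels are therefore independent and uniform, whatever the $d$ labels of $u$ are. A block $u\in R_j$ supplies labels whose law depends only on the labels of $u$.

Thus the conditional law of the labels in $R_{j+1}\times[d]$ is a function of the labels in $R_j\times[d]$, and this function does not involve $s$. This completes the induction.

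For an adaptive procedure, fix its internal randomness. A given transcript occurs exactly when a fixed set of at most $\alpha W$ leaf labels takes prescribed values. That event has the same probability under both laws. □

**The MDP.** A *claim state* of level $j$ consists of a slot $(u,i)\in B_j\times[d]$, a *claim* $c\in\mathbb F$, a *padding* $y\in[m^{h-j}]$, and a flag that is *alive* or *dead*. The claim is *true* if $c=w(u,i)$. The reward is $1$ while alive and $0$ while dead. Whenever a claim state is entered, its padding is drawn afresh and uniformly.

The process runs in rounds.

1. A round starts in slot $1$ of the single block of level $0$, with claim $c=1$.
2. At a level $j<h$, the agent chooses $f\in\mathcal P$ with $f(\sigma_i)=c$. An index $i'\in[b]$ is then drawn uniformly, and the process moves to the slot $\psi_j(u,i')$ with claim $f(\sigma'_{i'})$. The flag does not change.
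3. At level $h$, the agent takes one action and the next round starts. Each alive state $x$ of level $h$ has a hidden *key* $a_x\in\mathcal A$. The pair $(x,a)$ is *good* if the claim of $x$ is true and $a=a_x$, and *bad* otherwise. The flag turns dead with probability $p$ after a good pair and $p(1+\theta)$ after a bad pair. A dead flag stays dead.

The key is the usual hidden best arm (Mannor & Tsitsiklis, 2004). The numbers $p$ and $\theta$ are set in (5) below.

Step 2 offers $q^{2d-1}$ polynomials, and we implement this choice in one of two ways.

- If $\log A\ge\sqrt L$, then $q^{2d}\le e^\ell\le A$, and a single action selects $f$.
- Otherwise, the agent spells out $f$ in $(2d-1)\log_2q$ binary choices, the last of which triggers the draw of $i'$. The intermediate states record the claim state and the bits chosen so far. This multiplies the number of states by at most $q^{2d}\le e^{\sqrt L}\le\Lambda_0$.

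In both cases, surplus actions in step 2 duplicate existing ones. Every round lasts the same number $D\le L^{O(1)}$ of steps, and the number of states satisfies
$$S_0\le 2(h+1)dqW\Lambda_0\le\Lambda_0^{O(1)}W.\tag{4}$$
We choose
$$\Gamma=\gamma^D,\qquad p=\frac{1-\Gamma}\Gamma,\qquad\theta=\frac{18\varepsilon}{\beta\eta}.\tag{5}$$
For $C$ large enough, $\beta\ge\Lambda$ implies $\beta\ge8D$ and $\theta\le1$. Since $1-\Gamma\le D/\beta$, we get $p\le2D/\beta\le1/4$.

Only the death probabilities at alive states of level $h$ depend on $w$ and the keys. The rewards and transition supports are the same throughout the family.

**Lemma 6** (Small return probabilities). *For every labelling and every choice of keys, this MDP belongs to $\mathbb M(S_0,A,\rho)$.*

*Proof.* If $u$ is uniform on $B_j$ and $i'$ is independent and uniform on $[b]$, then $\psi_j(u,i')$ is uniform on $B_{j+1}\times[d]$. By induction, the block visited at level $j$ of a new round is uniform on $B_j$. Together with the padding, it is uniform on a set of size $m^jm^{h-j}=W$. Both are functions of the chance moves of that round alone, so neither the actions nor the earlier history affect their law.

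A state can recur only in a later round, and only if its block and padding recur. At any given time, this has probability at most $1/W\le\rho$. □

Let $x_0$ be an alive state at the start of a round.

**Lemma 7** (The value reveals the secret). *For all keys, $V^*(x_0)=\beta/2$ if $w$ is in the support of $\mathcal D_1$, and $V^*(x_0)\le\beta/2-3\varepsilon$ if $w$ is in the support of $\mathcal D_0$.*

*Proof.* Let $\varphi$ be the least probability, over policies, that a round started alive ends with a bad pair. The padding has no effect on values, so all alive starting states have the same optimal value $V$. It satisfies
$$V=\beta(1-\Gamma)+\Gamma\big(1-p(1+\theta\varphi)\big)V.$$
Since $\Gamma p=1-\Gamma$, this gives
$$V=\frac\beta{2+\theta\varphi}.\tag{6}$$

If $s=1$, the initial claim is true. Choosing $f=f_u$ at every level keeps it true, and the agent then plays the key. Hence $\varphi=0$.

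If $s=0$, the initial claim is false. At a false claim, every admissible $f$ differs from $f_u$, so the two agree on fewer than $2d$ of the $b=md$ points $\sigma'_{i'}$. The index $i'$ is drawn after $f$ is chosen. Hence, under any policy, the next claim is false with conditional probability at least $1-2/m$. It follows that $\varphi\ge\eta$, and (6) gives $V\le\beta/2-\beta\theta\eta/6=\beta/2-3\varepsilon$. □

It remains to transfer Lemma 5 from exact labels to transition samples.

**Lemma 8** (From samples to labels). *Let $s$ be uniform, let $w\sim\mathcal D_s$, and let the keys be independent and uniform. Put*
$$\kappa=\frac\alpha{40qd},\qquad T_*=\frac{\alpha\kappa^2AW}{40\,p\theta^2}.$$
*Every adaptive sampling algorithm that guesses $s$ with probability at least $3/4$ makes more than $T_*$ calls in expectation.*

*Proof.* Suppose the algorithm makes $T_0$ calls, with $\mathbb ET_0\le T_*$. There are $J=qdW$ alive states of level $h$, and we call their $JA$ pairs *leaf pairs*. A call at any other pair can be simulated with no knowledge of the instance. A call at a leaf pair requires only one Bernoulli bit, with mean $p$ or $p(1+\theta)$.

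*Step 1: replacing samples by tests.* A *test* of a leaf pair reveals whether it is good. We have
$$\mathrm{KL}\big(\mathrm{Ber}(p(1+\theta))\,\|\,\mathrm{Ber}(p)\big)\le\frac{(p\theta)^2}{p(1-p)}\le2p\theta^2.$$
Let $n_0=\lfloor\kappa^2/(p\theta^2)\rfloor$, and let $\mu_{\rm good}$ and $\mu_{\rm bad}$ be the two laws of the first $n_0$ bits. By Pinsker's inequality, their total variation distance is at most $\kappa$. Thus there are probability distributions $\nu,\nu_{\rm good},\nu_{\rm bad}$ with
$$\mu_{\rm good}=(1-\kappa)\nu+\kappa\nu_{\rm good},\qquad\mu_{\rm bad}=(1-\kappa)\nu+\kappa\nu_{\rm bad}.$$

Mark each leaf pair independently with probability $\kappa$. Test each marked pair, and draw its first $n_0$ bits from $\nu_{\rm good}$ or $\nu_{\rm bad}$ accordingly. For each unmarked pair, draw these bits from $\nu$. If the algorithm requests more than $n_0$ bits at a pair, test the pair unless it has been tested already, and supply fresh bits with the correct mean.

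For every instance, this reproduces the generative model exactly. The number $M$ of tests satisfies
$$\mathbb EM\le\kappa JA+\frac{\mathbb ET_0}{n_0+1}\le\frac{\alpha AW}{40}+\frac{\alpha AW}{40}=\frac{\alpha AW}{20}.$$

*Step 2: replacing tests by reads.* A simulator with access to the leaf labels can draw the keys itself. It answers a test of $(x,a)$ with "bad" if $a\ne a_x$. Only if $a=a_x$, which we call a *hit*, does it read a label.

Condition on $w$, on the randomness of the algorithm and of Step 1, and on which earlier tests were hits. This determines the next test, and any key not yet hit is uniform among the untested actions of its state. Each of the first $\lceil A/2\rceil$ tests at a state is therefore a hit with conditional probability at most $2/A$. These tests contribute at most $2\,\mathbb EM/A$ hits in expectation.

At most $2M/A$ states receive further tests, and each state has at most one hit. The expected number of labels read is thus at most $4\,\mathbb EM/A\le\alpha W/5$.

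*Step 3: truncation.* Stop the simulation and output $0$ if it is about to read more than $\alpha W$ labels. By Markov's inequality, this happens with probability at most $1/5$. By Lemma 5, the truncated procedure guesses $s$ with probability exactly $1/2$. The original algorithm therefore succeeds with probability at most $7/10<3/4$. □

*Proof of Theorem 2.* By (4) and $W\le m/\rho$, we have $S_0\le\Lambda/\rho\le S$ for $C$ large enough. Take the disjoint union of $K=\lfloor S/S_0\rfloor\ge S/(2S_0)$ copies of the construction, with independent secrets, labellings and keys. By Lemma 6, it always belongs to $\mathbb M(S,A,\rho)$.

An $\varepsilon$-accurate estimate of $Q^*$ gives an $\varepsilon$-accurate estimate of $V^*$, which determines every secret by Lemma 7. Fix one copy and regard the others as internal randomness of the algorithm. Lemma 8 shows that the expected number of calls to that copy exceeds $T_*$. Summing over the copies gives $T\ge KT_*$.

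By (5), $p\theta^2\le648D\varepsilon^2/(\beta^3\eta^2)$. Using (3) and (4), we conclude that
$$T\ \ge\ \frac{\alpha\kappa^2\eta^2}{51840\,D}\cdot\frac W{S_0}\cdot\frac{SA\beta^3}{\varepsilon^2}\ \ge\ \frac{N\beta^3}{\Lambda_0^{O(1)}\varepsilon^2}.$$
Choosing $C$ large enough completes the proof. □

### 4.3. Proof of Theorem 3

We use the standard fact that recovering many noisy bits costs a logarithm per bit (compare Feige et al., 1994). We include a short change-of-measure proof.

**Lemma 9.** *Let $s\in\{0,1\}^K$ be unknown, with $K\ge16$. Suppose that the law of each sample depends on at most one bit of $s$, determined by the queried pair, and that flipping this bit gives KL divergence at most $I$ in either direction. If $T$ adaptive samples recover every $s$ with probability at least $1-\delta\ge3/4$, then $T\ge\frac K{2I}\log\frac K\delta$.*

*Proof.* Let $\hat s$ be the output, let $s^i$ be $s$ with bit $i$ flipped, and let $T_i$ count the samples that depend on bit $i$. The chain rule and data processing give
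$$I\,\mathbb E_sT_i\ \ge\ \mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})\ \ge\ (1-\delta)\log\frac1{\mathbb P_{s^i}(\hat s=s)}-\log2.$$
For each true vector, its $K$ neighbors are distinct wrong answers. Hence the average of $\mathbb P_{s^i}(\hat s=s)$ over $s$ and $i$ is at most $\delta/K$. Averaging the display and applying Jensen's inequality yields
$$\frac{IT}K\ge\frac34\log\frac K\delta-\log2\ge\frac12\log\frac K\delta.\qquad\square$$

*Proof of Theorem 3.* All actions at a state will be identical. A *cloud* is a set of $W=\lceil1/\rho\rceil$ states, and entering or staying in a cloud means moving to a uniformly random member of it. Both families below contain a closed cloud with reward $0$, and both have return probabilities at most $1/W\le\rho$. The assumption on $S$ gives $W\le\sqrt S/4$.

The first family spreads the looping state of Azar et al. over a cloud. It has $K=\lfloor S/W\rfloor-1\ge\rho S/4\ge2\sqrt S$ clouds with reward $1$. Put $p=(1-\gamma)/\gamma$ and $\theta=18\varepsilon/\beta$. From cloud $i$, the process enters the zero cloud with probability $p(1+\theta s_i)$ and stays otherwise. As in (6), the value is $\beta/(2+\theta s_i)$, so its two possibilities differ by at least $3\varepsilon$. Lemma 9 with $I=2p\theta^2=O(\varepsilon^2/\beta^3)$ gives $T=\Omega\big(\rho S\beta^3\log(S/\delta)/\varepsilon^2\big)$.

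The second family has one closed cloud with reward $1$ and $K=S-2W\ge S/2$ further states with reward $0$. State $i$ enters the rewarding cloud with probability $1/2+4\varepsilon s_i/\beta$, and the zero cloud otherwise. Its two possible values differ by $4\gamma\varepsilon>2\varepsilon$. Lemma 9 with $I=O(\varepsilon^2/\beta^2)$ gives $T=\Omega\big(S\beta^2\log(S/\delta)/\varepsilon^2\big)$.

The larger of the two bounds proves the theorem. □

## 5. Conclusion and Future Work

Revisits fully explain the cubic horizon dependence of policy evaluation. For a bounded number of actions, they also determine the coefficient of $\log(N/\delta)$ in the cost of estimating $Q^*$. They are not needed for the term $N\beta^3/\varepsilon^2$ itself. With polynomially many actions, that term survives up to logarithmic factors in MDPs whose trajectories almost never repeat a state, even against adaptive algorithms that know the transition graph.

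Two questions remain open. First, for two actions our bounds differ by a factor $\exp(O(\sqrt{\log(1/\rho)}))$, and we do not know whether adaptive sampling can gain such a factor. Second, our MDPs contain cycles, although a trajectory is very unlikely to close one within the horizon. The proof reuses one encoding in every round, so it does not cover strictly acyclic models such as time-inhomogeneous finite-horizon MDPs. There an algorithm can also subsample the time steps, and a different argument appears to be needed.
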